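\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ba}{\bm{a}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact reductions of Lorentzian neural populations:\\
a criterion in any dimension and the dynamic phenotypes it excludes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Exact firing-rate equations are known for quadratic integrate-and-fire
neurons with Lorentzian excitabilities. We ask whether a neuron that
resonates, rebounds or bursts can have them too, without fixing its
equations or its dimension. We assume that spike counts grow at most like a
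power less than one of the current. We call a reduction exact if it holds
for every input and every Lorentzian width, and if each macroscopic state
can be prepared with neuronal states independent of the excitabilities. When
the reduced equations are smooth and affine in the input, the mean spike
count must be the imaginary part of a function that is holomorphic when all
input values lie in the upper half-plane. Conversely, for continuous counts
this property yields an exact reduction, whose dimension we do not bound.
For smooth neurons, reducibility from every initial state is equivalent to
the interchangeability of fixed heterogeneity and stepwise Cauchy noise. Any
exact reduction, even an infinite-dimensional one, forces phase responses to
keep one sign, starting from any state that its ensembles can approximate.
This excludes type~II responses, rebound spikes, and subthreshold
oscillations that affect spike timing. Bistable firing is also excluded if
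hyperpolarization silences the neuron. Tonic bursting remains possible, as
an explicit example shows.
\end{abstract}

\maketitle

\section{Introduction}

Neural mass models replace a large population of spiking neurons by a few
differential equations. Building on the Ott--Antonsen ansatz \cite{OA}, this
replacement was made exact for theta neurons \cite{Luke} and for the
equivalent quadratic integrate-and-fire (QIF) neurons \cite{MPR}, when the
excitabilities have a Lorentzian distribution. The QIF neuron, however, is a
class~1 integrator. It does not resonate, rebound or burst.

Guerreiro, di Volo and Gutkin \cite{GdVG} set out to reach these other
phenotypes, with the aim of building mean-field models from recordings of
single cells. They start from the Izhikevich neuron \cite{Izh} and
approximate the individual recovery variables by one shared variable. Since
their reduction loses the bursts, they also design a different neuron for
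that case. This raises a question that cannot be answered one model at a
time. If we are free to redesign the neuron, with as many variables as we
like, which phenotypes can be reduced exactly?

In this work, we treat the neuron as a map from input currents to spike
trains. We first define exact reductions by a property of the QIF theory:
every macroscopic state can be prepared with neuronal states that are
independent of the excitabilities, for any width of the Lorentzian. Under a
growth bound on spike counts and a smoothness assumption, we characterize
the neurons that have such a reduction. We then show that rebound,
resonance, type~II phase responses and bistability, each in a precise
nondegenerate form, rule it out in every dimension. Finally, we show by an
example that tonic bursting does not. All proofs are in the appendices.

\section{Population model of general spiking neurons}

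A neuron has a state $x$ in a separable metric space $X$ and receives a step
current $I(t)$. Given a \emph{partition} $0=s_0<s_1<\dots<s_m=\infty$, we
identify $\ba\in\R^m$ with the current equal to $a_j$ on $[s_{j-1},s_j)$.
The initial state and the current determine, measurably, a trajectory and
spike times $0<t_1<t_2<\cdots$. The model is causal and time invariant. That
is, the state at time $t$ and the spikes in $(0,t]$ do not depend on the
input from $t$ on, and later spikes depend only on that state and that
input.

We make one standing assumption.
\begin{itemize}
\item[(G)] There is $\gamma\in[0,1)$ such that, for every partition and
every $T$, the number of spikes in $(0,T]$ is at most $C(1+|\ba|)^\gamma$,
with $C$ independent of $\ba$ and of the initial state.
\end{itemize}
It makes Lorentzian averages finite. It holds with $\gamma=1/2$ for the QIF
neuron, and with $\gamma=0$ for any model with an absolute refractory
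period.

An \emph{ensemble} is a probability distribution $\mu$ of initial states. A
\emph{window} is a bounded measurable function $\phi\ge0$ on $(0,\infty)$
with bounded support. A \emph{continuous window} is one in $C_c(0,\infty)$.
The mean spike count of identical neurons is
\begin{equation}
N_\mu[I]=\int\sum_k\phi\big(t_k(x,I)\big)\,\mu(dx),
\end{equation}
also written $N_\mu(\ba)$. In a Lorentzian population of width $\Delta\ge0$,
each neuron receives $I(t)+\Delta\eta$, where $\eta$ has density
$g(\eta)=1/[\pi(1+\eta^2)]$. The center of the Lorentzian is absorbed in
$I$. The population is \emph{started from} $\mu$ if its initial states have
distribution $\mu$ and are independent of $\eta$. Its mean count is then
\begin{equation}
\int N_\mu[I+\Delta\eta]\,g(\eta)\,d\eta .
\end{equation}
Global synaptic currents enter through $I$. A network reduction that holds
for all coupling strengths holds in particular at zero coupling, so the
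obstructions below also apply to it.

\subsection{Exact reductions}

\begin{definition}\label{def:ER}
An \emph{exact reduction} consists of a set $\Z$ of macroscopic states, an
ensemble $\mu_z$ for each $z\in\Z$, and an update $z\mapsto z_t$ that
depends only on $t$, $\Delta$ and the input before $t$. For every
$\Delta\ge0$ and every input, the population started from $\mu_z$ must have
the same mean counts after time $t$ as a population started at time $t$ from
$\mu_{z_t}$.
\end{definition}

Suppose that equations $\dot z=\mathcal F(z,I,\Delta)$, $r=r(z)$ have unique
forward solutions and give the firing rate of the population started from
$\mu_{z(0)}$, for every $z(0)$ and $\Delta\geq0$. Then they form an exact
reduction. For QIF neurons, $z=v+i\pi r$, the ensemble $\mu_z$ is the
Lorentzian voltage distribution with center $v$ and half-width $\pi r$, and
\cite{MPR}
\begin{equation}\label{eq:MPR}
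\dot z=z^2+I+i\Delta .
\end{equation}
Definition~\ref{def:ER} asks for much less than this. It needs no invariant
family of densities, and $\Z$ may have infinite dimension.

We call a family $(\mu_z)_{z\in\Z}$ \emph{smooth} if $\Z$ is a
finite-dimensional manifold and two conditions hold.
\begin{itemize}
\item[(S1)] For $\Delta=0$, the requirement of Definition~\ref{def:ER} is
met by the flow of $\dot z=f(z)+I\,h(z)$, where $f$ and $h$ are smooth
vector fields and solutions exist for all $t\ge0$.
\item[(S2)] For continuous windows, $N_{\mu_z}(\ba)$ is continuous in
$(z,\ba)$.
\end{itemize}
A reduction is smooth if its family of ensembles is. A neuron is smooth if
the family of point masses $(\delta_x)_{x\in X}$ is. This is the case when
$\dot x=f(x)+Ih(x)$ has global forward solutions and spikes are the
crossings of a closed hypersurface that is transversal to the flow for all
$I$. Theta neurons with smooth recovery variables are examples.

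\section{Mean-field reduction}

In Eq.~\eqref{eq:MPR}, heterogeneity acts as an imaginary current. We show
that this feature is forced. Let $\Hp$ be the upper half-plane. For
$\zeta_j=a_j+i\Delta_j\in\Hp$, define the Poisson integral
\begin{equation}\label{eq:R}
R_\mu(\bm\zeta)=\int N_\mu\big((a_j+\Delta_j\eta_j)_{j\le m}\big)
\prod_{j=1}^m g(\eta_j)\,d\eta_j .
\end{equation}

\begin{definition}
An ensemble $\mu$ has the \emph{half-plane property} if, for every partition
and every continuous window, $R_\mu$ is the imaginary part of a holomorphic
function on $\Hp^m$.
\end{definition}

We also say that $\mu$ is \emph{insensitive to redrawing} if, for every
input and width, the mean counts of the population started from $\mu$ do not
change when each neuron draws a new independent $\eta$ at finitely many
prescribed times. Redrawing is the stepwise form of Cauchy white noise.

\begin{theorem}\label{th:main}
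Assume (G).

(a) Every ensemble of a smooth exact reduction has the half-plane property.

(b) Let $\mu$ have the half-plane property, and let $N_\mu(\ba)$ be
continuous for all partitions and continuous windows. Then the population
started from $\mu$ has mean count
$R_\mu(a_1+i\Delta,\dots,a_m+i\Delta)$. Moreover, $\mu$ is insensitive to
redrawing and belongs to an exact reduction, possibly of infinite dimension.

(c) For a smooth neuron of any dimension, the following are equivalent:
(i)~some exact reduction contains every $\delta_x$; (ii)~every $\delta_x$
has the half-plane property; (iii)~every ensemble is insensitive to
redrawing.
\end{theorem}

The proof is in Appendices~\ref{ap:spec} and \ref{ap:crit}. Its starting
point can be seen with two steps. Heterogeneity damps a Fourier mode
$e^{i(\xi_1a_1+\xi_2a_2)}$ of the count by $e^{-\Delta|\xi_1+\xi_2|}$. A
population restarted at $s_1$ damps it by $e^{-\Delta|\xi_2|}$, up to a
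bounded factor, however it is prepared. Modes with $|\xi_1+\xi_2|<|\xi_2|$
describe neurons that come back into phase, and no restarted population can
imitate them.

\subsection{Consequences for multiple dynamic phenotypes}

To pass from ensembles to single cells, call a state $x_0$
\emph{accessible} for a reduction if $\delta_{x_0}$ is a weak limit of
ensembles obtained from the $\mu_z$ by driving all neurons with a common
input, possibly for zero time. Limits of the $\mu_z$ themselves, such as
narrow Lorentzians, are accessible. If some holding current makes a rest
state globally attracting, that state is accessible for \emph{every}
reduction. So is any state reached from it along a trajectory that depends
continuously on its initial point.

Let $T=t_k(x_0,I)$. We call this spike \emph{regular} if the following holds
for every partition that contains the jumps of $I$, where $\ba^0$ represents
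$I$. Near $(x_0,\ba^0)$ the time $t_k$ is continuous, and $t_{k-1}<T<t_{k+1}$
whenever these spikes exist. In addition, $t_k(x_0,\cdot)$ is differentiable
at $\ba^0$, with
\begin{equation}
\frac{\partial t_k}{\partial a_j}=-\int_{s_{j-1}}^{s_j}P(s)\,ds .
\end{equation}
Here $P$ is an integrable function that vanishes after $T$, the \emph{phase
response} of the spike. In differential equation models with smooth resets,
a spike is regular if all threshold crossings up to it are transversal and
no crossing or release from reset coincides with a jump of $I$.

Finally, the neuron is \emph{bistable from} $x_0$ if there are inputs
$\ba',\ba''$ on one partition with $a'_m=a''_m$, and numbers $\rho'<\rho''$,
as follows. The upper long-time firing rate is at most $\rho'$ for all
$(x,\ba)$ near $(x_0,\ba')$, and the lower long-time rate is at least
$\rho''$ for all $(x,\ba)$ near $(x_0,\ba'')$.

\begin{theorem}\label{th:pheno}
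Let a neuron satisfy (G) and have an exact reduction, smooth or not. Let
$x_0$ be accessible.

(a) Under any step input, the phase response of each regular spike from
$x_0$ satisfies $P\ge0$ almost everywhere or $P\le0$ almost everywhere.

(b) Suppose that under every constant current below some $b_0$, every state
has long-time firing rate zero. Then the neuron is not bistable from $x_0$.
\end{theorem}

\begin{corollary}\label{cor}
For a neuron that satisfies (G) and has an exact reduction, none of the
following occurs from an accessible state $x_0$.

(i) \emph{Type II response:} a regular spike whose phase response takes both
signs.

(ii) \emph{Rebound:} a regular spike that follows a hyperpolarizing pulse
and is advanced, to first order, both by deepening the pulse and by some
depolarizing step after it.

(iii) \emph{Subthreshold oscillation that affects spike timing:} $x_0$ is a
rest state, near which the neuron is silent and obeys a smooth differential
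equation with linearization $\delta\dot x=A\,\delta x+B\,\delta I$; a test
stimulus evokes a regular spike whose time is jointly differentiable in the
state and the input, with state gradient $\ell$; and the rightmost poles of
$\ell(\lambda-A)^{-1}B$ are one simple non-real pair.
\end{corollary}

The proofs are in Appendix~\ref{ap:pheno}. Class~2 firing usually begins at
a Hopf bifurcation, or in a range of currents where rest and spiking
coexist. The first route falls under (iii), provided that the input excites
the critical mode and the spike time detects it. The second falls under
Theorem~\ref{th:pheno}(b). Table~\ref{tab} gives the outcome for the seven
phenotypes of Ref.~\cite{GdVG}.

\begin{table}
\begin{ruledtabular}
\begin{tabular}{lll}
Phenotype & Exact reduction & Reason\\ \hline
Tonic spiking, class 1 & possible & Ref.~\cite{MPR}\\
Tonic bursting & possible & Prop.~\ref{pr:burst}\\
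Rebound spike or burst & excluded & Cor.~\ref{cor}(ii)\\
Subthreshold oscillation & excluded & Cor.~\ref{cor}(iii)\\
Class 2, Hopf onset & excluded & Cor.~\ref{cor}(iii)\\
Class 2, bistable onset & excluded & Thm.~\ref{th:pheno}(b)
\end{tabular}
\end{ruledtabular}
\caption{Existence of a neuron, of any dimension, with a given phenotype and
an exact reduction in the sense of Definition~\ref{def:ER}. Each exclusion
holds under the hypotheses of the statement cited.}
\label{tab}
\end{table}

\subsection{The case of bursting neurons}

Two bursting models are considered in Ref.~\cite{GdVG}. The first is the
Izhikevich neuron with finite peak and reset. The second is a theta neuron
with a recovery variable, which in terms of $V\in\R\cup\{\infty\}$ reads
\begin{equation}\label{eq:theta}
\dot V=V^2-u+I,\quad
\dot u=\alpha\Big[\beta\Big(1+\frac{V}{2V^2+3}\Big)-u\Big],
\end{equation}
with $\alpha=0.1$ and $\beta=1.39$. We take $u$ in the invariant interval
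$[0,2\beta]$.

\begin{proposition}\label{pr:two}
(a) Take any Izhikevich neuron with finite $V_{reset}<V_{peak}$, and freeze
its variables for a time $\tau_0>0$ after each spike, so that (G) holds. It
has no exact reduction for which a non-refractory state is accessible.

(b) Model \eqref{eq:theta} has no exact reduction whose ensembles include
all Lorentzian voltage distributions with a common value of $u$.
\end{proposition}

Bursting itself is not the obstacle. Fix $\alpha>0$, $\sigma\ge0$ and
thresholds $W_1<\dots<W_n<0$, and consider
\begin{subequations}\label{eq:burst}
\begin{align}
\dot V&=V^2+\sigma u+I,\\
\dot W&=\sigma W^2-\alpha W+u,\\
\dot u&=(2V+2\sigma W-\alpha)u+1,
\end{align}
\end{subequations}
with $u>0$. A spike is emitted whenever $W$ crosses a threshold. As for the
QIF neuron, solutions continue through infinity
(Appendix~\ref{ap:burst}). Each passage of the slow wave $V$ through
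infinity launches a burst.

\begin{proposition}\label{pr:burst}
(a) This neuron has a smooth exact reduction of real dimension six. It is
given by Eqs.~\eqref{eq:burst} for complex $(V,W,u)$, with $I$ replaced by
$I+i\Delta$, on the domain
\[
\Z=\{\im V>0,\ \ 2\im V\im W>|u|-\re u\}.
\]
With $c_j=\sigma W_j^2-\alpha W_j$, the firing rate is
\begin{equation}\label{eq:rate}
r=\frac1\pi\sum_{j=1}^n\im\Big(V-\frac{u+c_j}{W-W_j}\Big).
\end{equation}
(b) For $\sigma=0$ and constant $I>0$, the neuron has a globally attracting
hyperbolic cycle of period $\pi/\sqrt I$. Each period contains exactly $n$
spikes, all within a time $2/\alpha$. For each such $I$, an attracting
$n$-spike cycle persists for small $\sigma>0$.
\end{proposition}

For $I\ll\alpha^2$ the spikes thus come in short bursts separated by long
silences.

\subsection{Scope of the criterion}

Three restrictions should be kept in mind. First, Definition~\ref{def:ER}
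requires ensembles that are independent of $\eta$. This is how the QIF
theory is initialized, but it is not the only possibility. In the model of
Pietras, Clusella and Montbri\'o \cite{PCM}, adaptation is driven by the
current itself, and the reduced variables describe adaptation levels that
are correlated with $\eta$. Our theorems do not exclude reductions of that
kind. Second, the converse in Theorem~\ref{th:main} eliminates the
heterogeneity but does not bound the number of macroscopic variables. Third,
Theorem~\ref{th:pheno} gives only necessary conditions. It does not decide
models whose phase responses keep one sign, and it does not exclude a jump
in the frequency--current curve as such.

\section{Discussion}

We have related the existence of an exact reduction to the input--output
behaviour of one cell. This took two steps. We first showed that a reduction
removes certain Fourier modes from the spike count, viewed as a function of
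the input. We then read off what their absence means for spike times and
firing rates. Within Definition~\ref{def:ER}, adding variables or changing
nonlinearities cannot make a rebounding, resonant or bistable cell exactly
reducible. For such cells, approximations like those of
Refs.~\cite{GdVG,Chen} remain useful, and our results say nothing against
their accuracy at a given width and input.

Earlier structural results start from Riccati dynamics. Marvel, Mirollo and
Strogatz explained the Ott--Antonsen manifold by M\"obius symmetry
\cite{MMS}. Berry and Trujillo showed that the Lorentzians are the only
connected two-dimensional family of continuous densities with this symmetry
\cite{BT}. Further solvable models include complex Riccati units \cite{PC}
and two-phase QIF neurons \cite{Cestnik}. Theorems~\ref{th:main} and
\ref{th:pheno} go in the opposite direction, since they assume a reduction
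and constrain the neuron. Likewise, Lorentzian heterogeneity and Cauchy
noise were known to give the same mean-field equations for phase oscillators
and QIF neurons \cite{TP,CM,PCP}. Theorem~\ref{th:main}(c) shows that the
stepwise version of this coincidence characterizes reducible smooth neurons.

Several ingredients are classical. Replacing a Lorentzian average by a
complex shift goes back at least to Lloyd \cite{Lloyd}. The rephasing behind
Lemma~\ref{le:gap} is the echo mechanism, studied for oscillators in
Ref.~\cite{echo}. The link between holomorphy and Fourier support in two
opposite orthants comes from the theory of Herglotz functions of several
variables \cite{KP,LN}. The name of the half-plane property is borrowed from
Ref.~\cite{COSW}, and the two types of phase response were distinguished in
Ref.~\cite{HMM}. The example of Proposition~\ref{pr:burst} uses the
projective linearization familiar from Riccati equations.

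In summary, the sign of the phase response, a routinely measured quantity,
already limits which cells can have exact firing-rate equations of the QIF
kind. It remains open whether every smooth neuron with the half-plane
property has an exact reduction of finite dimension.

\appendix

\section{Spectrum of the spike count}
\label{ap:spec}

By (G), $N_\mu$ is a tempered distribution on $\R^m$. We say that
$\chi(\ba)=\int e^{-i\bm\xi\cdot\ba}p(\bm\xi)\,d\bm\xi$ has \emph{symbol}
$p$, so that $\langle\hat N_\mu,p\rangle=\int N_\mu\chi$. The
\emph{spectrum} of $N_\mu$ is the support of $\hat N_\mu$. We write
$\Xi_j=\xi_j+\dots+\xi_m$, and we use
$\int e^{i\lambda\eta}g(\eta)\,d\eta=e^{-|\lambda|}$.

\begin{lemma}\label{le:gap}
Let $\mu$ be an ensemble of an exact reduction, or be obtained from one by a
common input. For every partition and window, the spectrum of $N_\mu$ avoids
the open cones
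\[
U_j=\{\Xi_{j+1}\ne0,\ \ 0<\Xi_j/\Xi_{j+1}<1\},\quad 1\le j<m .
\]
\end{lemma}

\begin{proof}
Fix $a_1,\dots,a_{j-1}$ and the differences $a_k-a_{j+1}$ for $k>j+1$. Then
$N_\mu$ becomes a function $Y(a,b)$ of $a=a_j$ and $b=a_{j+1}$. The
frequencies dual to $a$ and $b$ are $\kappa=\xi_j$ and $\lambda=\Xi_{j+1}$.
By Fubini's theorem and the density of sums of product test functions, it
suffices to treat $Y$ for each value of the fixed variables. Since $Y$ is
real, its spectrum is symmetric, and it suffices to show that $\hat Y=0$ on
$\{-\lambda<\kappa<0\}$.

Spikes up to time $s_j$ contribute a function of $a$ alone, with spectrum in
$\{\lambda=0\}$. We discard them. Definition~\ref{def:ER} with $\Delta=0$
lets us replace the ensemble at time $s_{j-1}$ by some $\mu_z$ without
changing $Y$.

Now start a population of width $\Delta$ from $\mu_z$ at time $s_{j-1}$, and
restart it at $s_j$. The new macroscopic state depends on $a$ and $\Delta$
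but not on $b$. Hence
\begin{multline}\label{eq:restart}
\int Y(a+\Delta\eta,b+\Delta\eta)\,g(\eta)\,d\eta\\
=\int Y_{a,\Delta}(b+\Delta\eta)\,g(\eta)\,d\eta ,
\end{multline}
where $Y_{a,\Delta}$ is the count of identical neurons in the new ensemble.
By (G), $0\le Y_{a,\Delta}(b)\le C(1+|b|)^\gamma$, with $C$ independent of
$a$ and $\Delta$.

Let $\chi(a)$ and $\varphi(b)$ have symbols $p,q\in C_c^\infty(\R)$, with
$p\otimes q$ supported in $\{-\lambda<\kappa<0\}$. Let $\chi_\Delta$ and
$\varphi_\Delta$ have symbols $e^{\Delta\kappa}p$ and $e^{\Delta\lambda}q$.
Multiply \eqref{eq:restart} by $\chi_\Delta(a)\varphi_\Delta(b)$, integrate
over $b$ and then $a$, and move the shifts onto the test functions. On the
left, the average over $\eta$ multiplies the symbol by
$e^{-\Delta(\kappa+\lambda)}$. On the right, it multiplies the symbol of
$\varphi_\Delta$ by $e^{-\Delta\lambda}$. Therefore
\[
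\iint Y\chi\varphi\,da\,db
=\int\chi_\Delta(a)\int Y_{a,\Delta}(b)\varphi(b)\,db\,da .
\]
The right side is at most $C'\|\chi_\Delta\|_{L^1}$ in modulus. As
$\Delta\to\infty$, $e^{\Delta\kappa}p\to0$ in $C_c^\infty$, because
$\kappa<0$ on the support of $p$. Thus $\|\chi_\Delta\|_{L^1}\to0$. The left
side does not depend on $\Delta$, so it is zero.
\end{proof}

Lemma~\ref{le:gap} removes only part of the frequencies with mixed signs.
For smooth families, the gap that it opens removes the rest.

\begin{lemma}\label{le:orth}
Let $(\mu_z)$ be a smooth family, each member of which belongs to an exact
reduction. For every partition and continuous window, the spectrum of
$N_{\mu_z}$ lies in $[0,\infty)^m\cup(-\infty,0]^m$.
\end{lemma}

\begin{proof}
Define $Y$ as above, using (S1) to remove the first $j-1$ steps. We show
that $\hat Y=0$ on $\{\kappa<0<\lambda\}$. Let $\varphi$ have a smooth symbol
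with compact support in $[c,\infty)$, where $c>0$. Translate the input after
$s_j$, written $J+b$, and the window so that $s_j$ becomes time zero. Put
\[
F(z)=\int N_{\mu_z}[J+b]\,\varphi(b)\,db .
\]
We may assume that the translated window is in $C_c(0,\infty)$. Indeed, the
part of a continuous window after $s_j$ is a bounded pointwise limit of such
windows, and the conclusion passes to the limit. By (G) and (S2), $F$ is
then bounded and continuous.

Let $\Phi^a_\tau$ be the flow of $f+ah$. Define
$G(\tau,z,a)=F(\Phi^a_\tau z)$ for $\tau\ge0$, and $G=0$ for $\tau<0$. By
(S1), $G=\int Y(a,b)\varphi(b)\,db$ when step $j$ starts from $\mu_z$ and
has length $\tau$. By Lemma~\ref{le:gap}, the spectrum of $G(\tau,z,\cdot)$
avoids $(-c,0)$ for all $\tau$ and $z$.

Regard $f$ and $h$ as derivations on $\Z$. In the sense of distributions,
\begin{equation}\label{eq:transport}
(\partial_\tau-f-ah)\,G=\delta(\tau)F(z).
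\end{equation}
This is the chain rule for smooth $F$, and it follows for continuous $F$ by
locally uniform approximation. Since $G$ is bounded, the identity also holds
against test functions that are only Schwartz in $a$.

Take a smooth function $\theta$ equal to $1$ on $(-\infty,-2c/3]$ and to $0$
on $[-c/3,\infty)$, and apply $\Pi=\theta(-i\partial_a)$ to
\eqref{eq:transport}. The operator $\Pi$ commutes with $\partial_\tau$, $f$
and $h$. Its commutator with multiplication by $a$ is
$-i\theta'(-i\partial_a)$, which annihilates $G$ because $\theta'$ is
supported in the gap. Also, $\Pi$ annihilates the right side, which is
constant in $a$. Hence
\[
(\partial_\tau-f-ah)\,\Pi G=0,\qquad \Pi G=0\ \text{ for }\tau<0 .
\]
A distribution annihilated by a nonvanishing smooth vector field is, in
flow-box coordinates, independent of the flow coordinate. Its support is
therefore a union of integral curves. Every integral curve here reaches
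$\tau<0$, since solutions of $\dot z=f+ah$ exist for all positive times. So
$\Pi G=0$. By continuity in $(\tau,z)$, the spectrum of $G(\tau,z,\cdot)$
lies in $[0,\infty)$ for every $\tau>0$ and every $z$. This proves the claim
about $\hat Y$.

By symmetry, $\xi_j\Xi_{j+1}\ge0$ on the spectrum for all $j<m$. Descending
induction on $j$ then shows that $\xi_j,\dots,\xi_m$ are all nonnegative or
all nonpositive.
\end{proof}

\section{Validity of the half-plane criterion}
\label{ap:crit}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
We show that the conclusion of Lemma~\ref{le:orth} implies the half-plane
property. The function $R_\mu$ is the integral of $N_\mu$ against the
product of the Poisson kernels
\[
\frac1{2\pi i}\Big(\frac1{a_l-\zeta_l}-\frac1{a_l-\bar\zeta_l}\Big).
\]
It is harmonic in each variable. For $j\ne k$, we have
$\partial_{\zeta_j}\partial_{\bar\zeta_k}R_\mu=\int N_\mu K$. Here $K$ is a
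constant times $(a_j-\zeta_j)^{-2}(a_k-\bar\zeta_k)^{-2}$ times the other
Poisson kernels. Since
\[
(a-\zeta)^{-1}=i\int_0^\infty e^{-i\xi(a-\zeta)}d\xi,
\]
the symbol of $K$ is supported in $\{\xi_j\ge0\ge\xi_k\}$.

Let $\chi$ have a smooth symbol supported in the unit ball, with
$\chi(0)=1$. Then $K(\ba)e^{-2i\epsilon(a_j-a_k)}\chi(\epsilon\ba)$ is a
Schwartz function whose symbol is supported in
$\{\xi_j\ge\epsilon,\ \xi_k\le-\epsilon\}$. Its integral against $N_\mu$
vanishes by Lemma~\ref{le:orth}. As $\gamma<1$, we may let $\epsilon\to0$ by
dominated convergence. Thus $R_\mu$ is pluriharmonic. Since $\Hp^m$ is
convex, $R_\mu$ is the imaginary part of a holomorphic function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Continuous windows determine the mean spike measure, so we use only these.
By continuity and (G), formula \eqref{eq:R} extends $R_\mu$ continuously to
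$\overline{\Hp}{}^m$. The extension equals $N_\mu$ on $\R^m$ and is
$O((1+|\bm\zeta|)^\gamma)$. If some variables are fixed at real values, it
stays pluriharmonic in the others, as a locally uniform limit.

Choose a partition that contains the jumps of the input and the redrawing
times. The latter cut the steps into blocks, with indicator vectors
$\bm e_1,\dots,\bm e_d$. The function
$R_\mu(\ba+\sum_l\omega_l\bm e_l)$ is harmonic in each $\omega_l\in\Hp$,
continuous up to the boundary, and of growth order $\gamma<1$. It therefore
equals the Poisson integral of its boundary values in $\omega_l$: the
difference extends by reflection to an odd harmonic function of sublinear
growth, which is zero. Applying this to one block after another gives
\[
\int N_\mu\Big(\ba+\Delta\sum_l\eta_l\bm e_l\Big)\prod_l g(\eta_l)\,d\eta_l
=R_\mu(\ba+i\Delta\bm 1).
\]
The case $d=1$ is the stated formula. The right side does not depend on the
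blocks, so $\mu$ is insensitive to redrawing.

Now let $\Z$ be the set of all ensembles that satisfy the hypotheses of (b),
each representing itself. Update $\mu$ to the distribution $\mu'$ of the
states of its population at time $t$. Starting again from $\mu'$ is the same
as redrawing once at $t$, so the later counts are unchanged. It remains to
check that $\mu'\in\Z$. If $\ba'$ lists the input values before $t$, then
for windows after $t$
\[
R_{\mu'}(\bm\zeta)=\int R_\mu(\ba'+\Delta\eta\bm 1,\bm\zeta)\,g(\eta)\,d\eta .
\]
This is pluriharmonic, and it is continuous up to real $\bm\zeta$, where it
equals $N_{\mu'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Assume (i). Lemma~\ref{le:orth} applies to the smooth family $(\delta_x)$,
and the proof of (a) gives (ii). Assume (ii). By (b), each $\delta_x$ is
insensitive to redrawing, and averaging over $x$ gives (iii). Assume (iii).
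Take for $\Z$ the set of all ensembles, with the update used above. This
gives (i).
\end{proof}

\section{Excluded phenotypes}
\label{ap:pheno}

Let $\mu_n\to\delta_{x_0}$ be the ensembles that make $x_0$ accessible.
Lemma~\ref{le:gap} applies to each of them. We use the following compactness
fact twice. A sequence of functions bounded by $C(1+|\ba|)^\gamma$ has a
subsequence that converges weak-$*$ in the corresponding weighted
$L^\infty$ space. If their spectra avoid the cones $U_j$, so does that of
the limit.

\begin{proof}[Proof of Theorem~\ref{th:pheno}(a)]
Count the spikes in $(0,T]$, and let $N_*$ be a weak-$*$ limit of
$N_{\mu_n}$. If $\ba$ is near $\ba^0$ and $t_k(x_0,\ba)\ne T$, the count is
constant for $x$ near $x_0$. It is also bounded uniformly in $x$. After
changing $N_*$ on a null set, we thus have for all such $\ba$
\[
N_*(\ba)=k-1+\mathbf 1\{t_k(x_0,\ba)<T\}.
\]
Put $\nu_j=\int_{s_{j-1}}^{s_j}P$, and suppose that $\bm\nu\ne0$. By
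differentiability, as $\epsilon\downarrow0$,
\[
N_*(\ba^0+\epsilon\ba)\to k-1+\mathbf 1\{\bm\nu\cdot\ba>0\}
\]
whenever $\bm\nu\cdot\ba\ne0$. By (G), the convergence also holds for
tempered distributions. Translation does not change a spectrum, and the
cones $U_j$ are invariant under dilation. So the spectrum of the limit
avoids them. That spectrum is the whole line $\R\bm\nu$, and hence
$\bm\nu\notin U_j$. This last conclusion also holds if $\bm\nu=0$.

Let $S(s)=\int_s^\infty P$, a continuous function. At $\bm\xi=\bm\nu$ we
have $\Xi_j=S(s_{j-1})$. Any $s<s'$ with no jump of $I$ strictly between
them can be made consecutive points of the partition. For such a pair,
$S(s)$ is therefore never strictly between $0$ and $S(s')$. By the
intermediate value theorem, $S(s')>0$ then implies $S(s)\ge S(s')$. Chaining
across the finitely many jumps gives this for all $s<s'$. In the same way,
$S(s')<0$ implies $S(s)\le S(s')$ for all $s<s'$. So $S$ is either
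nonnegative and nonincreasing, or nonpositive and nondecreasing. Since
$P=-S'$ almost everywhere, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pheno}(b)]
Fix $n$ and write $\ba=(\bm p,b)$, with $b=a_m$. For integer $L$, let $Y_L$
be the mean count of $\mu_n$ in $(s_{m-1},s_{m-1}+L]$, divided by $L$.
Applying (G) to unit intervals gives $0\le Y_L\le C(1+|b|)^\gamma$. Let $Y$
be a weak-$*$ limit as $L\to\infty$. Its spectrum avoids the $U_j$. By
dominated convergence, $Y=0$ for $b<b_0$.

We claim that $Y$ does not depend on $\bm p$. Take
$\bm\xi^0\in\R^{m-1}\setminus\{0\}$. By symmetry we may assume that
$\xi_j^0>0$ for some $j$. Let $\chi(\bm p)$ have a smooth symbol supported
in a small ball around $\bm\xi^0$, and put
$y(b)=\int Y(\bm p,b)\chi(\bm p)\,d\bm p$. The cone $U_j$ contains
$\{\xi_j>0,\ \Xi_j<0\}$, so the spectrum of $y$ is bounded below.

Multiply $y$ by a nonzero Schwartz function with compact spectrum, and by
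$e^{iKb}$ with $K$ large. The product is in $L^2$ and has nonnegative
spectrum, so it lies in the Hardy space $H^2$. It also vanishes for $b<b_0$.
A nonzero $H^2$ function cannot vanish on a set of positive measure
\cite{Koosis}. The Schwartz factor is analytic and has isolated zeros, so
$y=0$. Thus the spectrum of $Y$ lies in $\{\xi_1=\dots=\xi_{m-1}=0\}$. Any
average of $Y$ against a test function of $b$ is then a polynomial in
$\bm p$. Being bounded, it is constant, which proves the claim.

Suppose now that the neuron is bistable from $x_0$. For large $n$, $\mu_n$
gives mass at least $1-\epsilon$ to the relevant neighborhood of $x_0$. By
Fatou's lemma, $Y\le\rho'+C'\epsilon$ almost everywhere near $\ba'$, and
$Y\ge(1-\epsilon)\rho''$ almost everywhere near $\ba''$. Here $C'$ does not
depend on $n$. Since $a'_m=a''_m$, this contradicts the claim for small
$\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
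Case (i) contradicts Theorem~\ref{th:pheno}(a) directly. In case (ii), $P$
has negative integral over the pulse and positive integral over a later
interval. In case (iii), hold the neuron at rest for a time $L$ before the
test stimulus. The evoked spike is regular, and
$P(L-s)=-\ell e^{sA}B$ for $0<s<L$. If the rightmost poles are
$\lambda_0\pm i\omega_0$, then
\[
\ell e^{sA}B=Ke^{\lambda_0s}\big[\cos(\omega_0s+\vartheta)+o(1)\big]
\]
as $s\to\infty$, with $K\ne0$. So $P$ takes both signs when $L$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:two}]
(a) Scale the current so that $\dot V=F(V,u)+I$. From a non-refractory
state, apply $I=M$ until the middle of the first refractory period. Then
apply $I=-M$ until a time $1/M$ after release, and then $I=M$ again. For
large $M$ the second spike is regular. Each free segment before it lasts
$O(1/M)$ and stays in a fixed bounded set, so its linearized flow is the
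identity up to $O(1/M)$.

A perturbation $\delta V$ just before the first spike advances that spike,
and the release, by $\delta V/\dot V^-$, where $\dot V^-=M+O(1)$. After
release, $\dot V^+=-M+O(1)$. The voltage perturbation therefore becomes
$(\dot V^+/\dot V^-)\delta V=[-1+O(1/M)]\delta V$, while $\delta u$ changes
by $O(\delta V/M)$. Hence the phase response of the second spike is
$-1/M+O(M^{-2})$ before the first spike, and $1/M+O(M^{-2})$ after release.
Corollary~\ref{cor}(i) applies.

(b) Since $u$ is bounded, comparison with a QIF neuron gives (G). Choose the
holding current so that $V=-\alpha/2$ is a rest voltage. The Jacobian there
is
\[
A=\begin{pmatrix}-\alpha&-1\\ k&-\alpha\end{pmatrix},\qquad
k=\alpha\beta\frac{3-2V^2}{(2V^2+3)^2}>0,
\]
with eigenvalues $-\alpha\pm i\sqrt k$. This state is a limit of narrow
Lorentzians, so it would be accessible. A large constant current evokes a
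regular spike. Its time has derivative $-1$ along the flow, so $\ell\ne0$.
As $A$ has no real eigenvector, $\ell e^{sA}B$ is not identically zero, and
Corollary~\ref{cor}(iii) applies.
\end{proof}

\section{Mean-field reduction of the bursting population}
\label{ap:burst}

Consider the linear system
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot y_0&=-y_1-\sigma y_2, & \dot y_1&=Iy_0-\sigma y_3,\\
\dot y_2&=-\alpha y_2-y_3, & \dot y_3&=Iy_2-\alpha y_3-y_0 .
\end{aligned}
\end{equation}
The form $Q=y_1y_2-y_0y_3$ obeys $\dot Q=-\alpha Q+y_0^2$. The variables
$V=y_1/y_0$, $W=y_2/y_0$ and $u=Q/y_0^2$ obey Eqs.~\eqref{eq:burst}. The
state space of the neuron is the forward-invariant set $X=\{Q>0\}$ in real
projective space, which defines the continuation through infinity.

Spikes are the zeros of $\psi_j=y_2-W_jy_0$. At such a zero $y_0\ne0$,
because $Q>0$. Hence $\dot W=u+c_j>0$, and the crossing is transversal. On
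each step, $\psi_j$ solves a fourth-order linear equation with constant
coefficients and characteristic roots of size $O(1+|I|^{1/2})$. By Rolle's
theorem, it has at most three zeros in any interval shorter than a small
multiple of $(1+|I|)^{-1/2}$. This gives (G).

\begin{proof}[Proof of Proposition~\ref{pr:burst}]
(a) \emph{Invariance of $\Z$.} For complex $y$, put
$H=\re(y_1\bar y_2-y_0\bar y_3)$. If $H>|Q|$ then $y_0\ne0$, and
\[
H-|Q|=|y_0|^2\big(2\im V\im W+\re u-|u|\big).
\]
So $\Z$ is the part of $\{H>|Q|\}$ where $\im W>0$, and $\im W$ cannot
vanish while $H>|Q|$. For a complex current, \eqref{eq:lin} gives
\[
\dot H=-\alpha H+|y_0|^2+2|y_0|^2\im I\,\im W .
\]
Also $\frac{d}{dt}|Q|\le-\alpha|Q|+|y_0|^2$ almost everywhere. If
$\im I\ge0$, then $e^{\alpha t}(H-|Q|)$ is nondecreasing while the solution
is in $\Z$. The solution therefore stays in $\Z$.

\emph{Identical neurons.} For $z=(V,W,u)\in\Z$, set $y=(1,V,W,VW-u)$. Let
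$\mu_z$ be the distribution of the projective point
$\re(e^{i\vartheta}y)$, with $\vartheta$ uniform. It lies in $X$, because
\[
Q\big(\re(e^{i\vartheta}y)\big)
=\tfrac12\big[H+\re(e^{2i\vartheta}Q)\big]>0 .
\]
A direct calculation gives
\[
-\frac{\dot\psi_j}{\psi_j}=V-\frac{u+c_j}{W-W_j}+\alpha-\sigma W_j .
\]
This has positive imaginary part on $\Z$. Indeed, $c_j>0$, and $1/(W-W_j)$
lies on the circle with center $-i/(2\im W)$ and radius $1/(2\im W)$, so
\[
\im\frac{u}{W-W_j}\le\frac{|u|-\re u}{2\im W}<\im V .
\]
Thus the argument of $\psi_j$ decreases strictly. For real input,
\eqref{eq:lin} commutes with taking real parts, so spikes are the zeros of
$\re(e^{i\vartheta}\psi_j)$. Averaged over $\vartheta$, these occur at rate
$\pi^{-1}\im(-\dot\psi_j/\psi_j)$. This proves \eqref{eq:rate} for
$\Delta=0$, together with (S1) and (S2).

\emph{Heterogeneity.} Replace $I$ by $I+\omega$, and put
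$\Theta_j(\omega)=-\int_0^T\dot\psi_j/\psi_j\,dt$. This function is
holomorphic on $\Hp$, continuous on its closure, and has positive imaginary
part. By Nevanlinna's theorem \cite[Thm.~2.2 and Prop.~2.3]{LN},
$\im\Theta_j$ is the Poisson integral of its boundary values plus
$c\im\omega$, where $c\ge0$ is the nontangential limit of
$\Theta_j(\omega)/\omega$ at infinity.

Dividing $y_1$ and $y_3$ by $(1+|\omega|)^{1/2}$ makes all coefficients in
\eqref{eq:lin} at most of that order. Hence
\[
|e^{-\Theta_j}|=|\psi_j(T)/\psi_j(0)|\le e^{C(1+|\omega|)^{1/2}} .
\]
Along the ray $\arg\omega=3\pi/4$ this forces $c=0$. So the Lorentzian
average of the count in $(0,T]$ is $\pi^{-1}\sum_j\im\Theta_j(i\Delta)$.
Differentiating in $T$ gives \eqref{eq:rate}.

(b) For $\sigma=0$ and $I=\omega_0^2$, system \eqref{eq:lin} gives
\[
\ddot y_0+\omega_0^2y_0=0,\qquad
(\partial_t+\alpha)^2y_2+\omega_0^2y_2=y_0 .
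\]
On $X$ we have $(y_0,y_1)\ne0$. After a scaling and a time shift,
$y_0=\sin\omega_0t$. The homogeneous part of $(y_2,y_3)$ decays like
$e^{-\alpha t}$. Every trajectory thus approaches one hyperbolic cycle, on
which
\[
W=\frac{\alpha-2\omega_0\cot\omega_0t}{\alpha(\alpha^2+4\omega_0^2)} .
\]
This increases from $-\infty$ to $+\infty$ on $(0,\pi/\omega_0)$. It is
negative only for $t<\omega_0^{-1}\arctan(2\omega_0/\alpha)<2/\alpha$. Each
threshold is therefore crossed once per period, within that time. Hyperbolic
cycles and transversal crossings persist for small $\sigma$.
\end{proof}

\end{document}
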